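\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage{parskip}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tnorm}[1]{|\!|\!| #1 |\!|\!|}
\newcommand{\jump}[1]{[\![\nabla #1]\!]}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}

\title{An Elementary Proof of the A Posteriori Bounds for\\
Adaptively Regularised Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Power and Pryer proved upper and lower a posteriori error bounds for a
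finite element approximation of the Poisson control problem in which the
regularisation parameter varies between elements. We give short,
self-contained proofs of both bounds in their setting of conforming,
shape-regular meshes of a Lipschitz polyhedron. The upper bound follows by
comparing element means of the error. The lower bounds for the element and
jump residuals follow together from one equivalence of norms on a ball. No
interpolation theorem, bubble function or lifting operator is needed, and
the $H^2$ hypothesis of the original lower bound is removed.

{\small\textbf{Keywords:} optimal control, adaptive regularisation,
residual estimators, reliability and efficiency}

\section{Introduction}

Optimal control of a partial differential equation asks for a forcing whose
response is close to a given target. A penalty on the forcing makes this
problem well posed, but a small penalty produces layers that are expensive
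to resolve. For the Poisson equation, Power and Pryer \cite{PP} let the
penalty parameter vary over the mesh and adapt it together with the mesh.
Their method rests on a global upper bound for the error
\cite[Theorem 4.1]{PP} and on local lower bounds \cite[Theorem 4.2]{PP}.

Upper bounds of residual type are usually obtained from a quasi-interpolant.
The proof in \cite{PP} takes the volume, facet and stability estimates for
the Scott--Zhang operator \cite{SZ} as given. The shortest alternative we
know localises the residual with a partition of unity \cite{CF,VV09},
\cite[Lemma 4]{KV}. It needs uniform Poincar\'e and Friedrichs inequalities
on vertex patches, which need not be convex and require their own analysis
\cite{VV12}. A third route passes through equilibrated fluxes \cite{CM}.

Lower bounds are usually obtained with Verf\"urth's bubble functions
\cite{Ver}; see \cite[Section 4.2]{LZ} for a concise account. One first
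estimates the element residual with an element bubble. One then extends the
jump into the neighbouring elements, tests with a facet bubble, and inserts
the first estimate into the second. In \cite{PP} this is done for the state
and for the adjoint, under the assumption that both lie in $H^2(\Omega)$.

The proof given here has three ingredients. First, the state and adjoint are
combined into one complex unknown, so that every estimate is made once.
Second, subtracting element means reduces the upper bound to an inequality on
a single convex element and to differences of finitely many numbers. Third,
a piecewise polynomial cannot cancel a measure carried by a hyperplane. By
finite dimensionality, this observation controls the element and jump
residuals at the same time. Beyond basic properties of $H^1$ and the
elementary mesh geometry listed in Section~\ref{sec:fem}, we prove every
estimate that we use.

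Several of these devices have earlier sources. Complex forms of the
optimality system are known from the design of solvers \cite{Ben,BBCW}. The
cancellation of element residuals around a vertex underlies the equilibrated
residual method \cite{LL,AO}. Comparing values along a chain of elements is
the standard step in the analysis of averaging operators \cite{KP,EG}, and
Lemma~\ref{lem:means} is a piecewise constant version of that step. The
closest precursor we know of Lemma~\ref{lem:ball} is the work of Kreuzer and
Veeser \cite{KV}, who treat element and facet residuals as one
finite-dimensional space of distributions and construct a biorthogonal system
for it. We construct no test functions, and working on a ball makes the shape
of the elements irrelevant.

Section~\ref{sec:ocp} states the control problem and its complex form.
Section~\ref{sec:fem} describes the discretisation and derives the error
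equation. Section~\ref{sec:est} states and proves the two bounds.

\section{Optimal Control Problem}\label{sec:ocp}

Let $\Omega\subset\R^n$, $n\in\{1,2,3\}$, be a bounded Lipschitz polyhedral
domain. We write $\ip{v}{\varphi}_D=\int_D v\,\overline\varphi$ and
$\norm{\cdot}_D$ for the inner product and norm of $L^2(D)$, dropping the
subscript if $D=\Omega$. Given a real target $d\in L^2(\Omega)$ and
$0<\alpha\le1$, the problem is to minimise
$\frac12\norm{u-d}^2+\frac\alpha2\norm{f}^2$ over real pairs
$(u,f)\in H^1_0(\Omega)\times L^2(\Omega)$ with $-\Delta u=f$.

\subsection{Optimality Conditions}

The optimal state $u$ and the adjoint $z=\alpha f$ belong to $H^1_0(\Omega)$
and satisfy
\begin{equation}\label{eq:opt}
  \ip{\alpha\nabla u}{\nabla\varphi}-\ip{z}{\varphi}=0,
  \qquad
  \ip{\nabla z}{\nabla\varphi}+\ip{u}{\varphi}=\ip{d}{\varphi}
  \qquad\forall\varphi\in H^1_0(\Omega).
\end{equation}
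The coupling is skew-symmetric, so this system is uniquely solvable by the
Lax--Milgram theorem. Its energy norm is given by
$\norm{(u,z)}_X^2:=\alpha\norm{\nabla u}^2+\norm{\nabla z}^2$.

\subsection{Complex Formulation}

Put $\kappa:=\alpha^{-1/2}$ and $w:=z+\ii\alpha^{1/2}u$. Adding $\ii\kappa$
times the first equation in \eqref{eq:opt} to the second gives
\begin{equation}\label{eq:w}
  \ip{\nabla w}{\nabla\varphi}-\ii\kappa\ip{w}{\varphi}=\ip{d}{\varphi}
  \qquad\forall\varphi\in H^1_0(\Omega).
\end{equation}
Such identities extend from real to complex test functions, which we allow
from now on.

\section{Finite Element Discretisation}\label{sec:fem}

Let $\cT$ be a conforming, shape-regular mesh of $\Omega$ made of simplices or
affine quadrilaterals/hexahedra. The diameters of an element $T$ and a facet
$E$ are $h_T$ and $h_E$. The interior facets form the set $\cE$, and those of
$T$ form $\cE_T$. We write $\widetilde T$ for the union of the elements that
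touch $T$, and $\widehat T=T^+\cup T^-$ for the two elements sharing
$E\in\cE$. On $E$, the jump $\jump{v}$ is the sum of the outward normal
derivatives of $v$ from $T^+$ and $T^-$.

For $n=1$ a facet is a point, with counting measure, and its size is a matter
of convention. We then take shape regularity to mean that adjacent intervals
have comparable lengths, and take $h_E$ comparable to these. The upper bound
does not depend on this convention, as we note after its proof.

We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on $n$ and the
shape regularity, and $A\simeq B$ if also $B\lesssim A$. In the proof of the
lower bound, $C$ may depend on the polynomial degree as well. We use two
elementary facts about such meshes.
\begin{itemize}
\item[(M1)] Each $T$ contains a ball of radius $\simeq h_T$, and its facets
satisfy $h_E\simeq h_T$ and $|E|\simeq h_T^{n-1}$. The barycentre of $E\in\cE$
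is at distance $\gtrsim h_E$ from the hyperplanes of the other facets of
$T^\pm$, so it is the centre of a ball of radius $\simeq h_E$ inside
$\widehat T$.
\item[(M2)] Boundedly many elements contain a given vertex, since each
occupies a solid angle $\gtrsim1$. As $\Omega$ is Lipschitz, any two of them
are joined by a chain of such elements in which consecutive members share a
facet. In particular, their diameters are comparable.
\end{itemize}

Fix $k\ge1$. Let $\mathcal R_k(T)$ be $\mathbb P_k(T)$ on a simplex and the
affinely mapped space $\mathbb Q_k(T)$ otherwise. Let $V_h$ consist of the
continuous functions in $H^1_0(\Omega)$ that lie in $\mathcal R_k(T)$ on each
$T$. The lowest order hat functions $\lambda_a$ of the vertices $a$ satisfy
$\sum_a\lambda_a=1$, $0\le\lambda_a\le1$ and
$|\nabla\lambda_a|\lesssim h_T^{-1}$ on $T$. If $a$ is an interior vertex,
then $\lambda_a\in V_h$.

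Let $\alpha_h$ be piecewise constant with $\alpha\le\alpha_h\le1$. The scheme
of \cite{PP} determines unique real functions $u_h,z_h\in V_h$ by
\begin{equation}\label{eq:fem}
  \ip{\alpha_h\nabla u_h}{\nabla\varphi}-\ip{z_h}{\varphi}=0,
  \qquad
  \ip{\nabla z_h}{\nabla\varphi}+\ip{u_h}{\varphi}=\ip{d}{\varphi}
  \qquad\forall\varphi\in V_h.
\end{equation}
With $w_h:=z_h+\ii\alpha^{1/2}u_h$ and
$g:=\ii\kappa(\alpha_h-\alpha)\nabla u_h$, the same combination as before gives
\begin{equation}\label{eq:wh}
  \ip{\nabla w_h+g}{\nabla\varphi}-\ii\kappa\ip{w_h}{\varphi}=\ip{d}{\varphi}
  \qquad\forall\varphi\in V_h.
\end{equation}

Write $\boldsymbol e=(e_u,e_z):=(u-u_h,z-z_h)$ and $\eps:=w-w_h$. Define
\[
  r:=d+\Delta w_h+\ii\kappa w_h\ \text{ on each }T\in\cT,
  \qquad
  j:=\jump{w_h}\ \text{ on each }E\in\cE,
\]
and set $j:=0$ on $\partial\Omega$. Equation \eqref{eq:w} and Green's formula
for the polynomials $w_h|_T$ yield the error equation
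\begin{equation}\label{eq:err}
  \ip{\nabla\eps}{\nabla\varphi}-\ii\kappa\ip{\eps}{\varphi}
  =\sum_{T\in\cT}\ip{r}{\varphi}_T-\sum_{E\in\cE}\ip{j}{\varphi}_E
  \qquad\forall\varphi\in H^1_0(\Omega).
\end{equation}
Subtracting \eqref{eq:wh} from \eqref{eq:w} shows that
\begin{equation}\label{eq:orth}
  \ip{\nabla\eps}{\nabla\varphi}-\ii\kappa\ip{\eps}{\varphi}
  =\ip{g}{\nabla\varphi}\qquad\forall\varphi\in V_h.
\end{equation}

\section{Residual Error Estimates}\label{sec:est}

The estimators of \cite{PP} are built from
\begin{align*}
  R_z^2&:=h_T^2\norm{d+\Delta z_h-u_h}_T^2, &
  J_z^2&:=h_E\norm{\jump{z_h}}_E^2,\\
  R_u^2&:=h_T^2\alpha^{-1}\norm{\alpha\Delta u_h+z_h}_T^2, &
  J_u^2&:=h_E\alpha^{-1}\norm{\alpha\jump{u_h}}_E^2.
\end{align*}
They are $\eta_h^2:=\sum_T\eta_{h,T}^2$ and
$\eta_\alpha^2:=\sum_T\eta_{\alpha,T}^2$, where
\[
  \eta_{h,T}^2:=R_z^2+R_u^2+\frac12\sum_{E\in\cE_T}(J_z^2+J_u^2),
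  \qquad
  \eta_{\alpha,T}:=\norm{\alpha^{-1/2}(\alpha_h-\alpha)\nabla u_h}_T.
\]
Separating real and imaginary parts gives
\begin{equation}\label{eq:dict}
\begin{gathered}
  R_z^2+R_u^2=h_T^2\norm{r}_T^2,\qquad
  J_z^2+J_u^2=h_E\norm{j}_E^2,\qquad
  \eta_{\alpha,T}=\norm{g}_T,\\
  |\nabla\eps|^2=\alpha|\nabla e_u|^2+|\nabla e_z|^2,\qquad
  |\eps|^2=\alpha e_u^2+e_z^2.
\end{gathered}
\end{equation}

\begin{theorem}[Upper bound]\label{thm:upper}
In the setting of Sections~\ref{sec:ocp} and~\ref{sec:fem}, the solutions of
\eqref{eq:opt} and \eqref{eq:fem} satisfy
\[
  \norm{\boldsymbol e}_X^2\le\widetilde C\,(\eta_\alpha^2+\eta_h^2).
\]
The constant $\widetilde C$ depends only on $n$ and the shape regularity. In
particular, it is independent of the mesh size, $k$, $\alpha$ and $\alpha_h$.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
In the same setting, let $d_h$ satisfy $d_h|_T\in\mathcal R_k(T)$ for all
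$T\in\cT$; for instance, let $d_h\in V_h$. For $D\subset\Omega$ and $\ell>0$ put
\[
  M(D,\ell):=\ell^2\norm{d-d_h}_D^2
  +\alpha\norm{\nabla e_u}_D^2+\norm{\nabla e_z}_D^2
  +\ell^2\alpha^{-1}\bigl(\alpha\norm{e_u}_D^2+\norm{e_z}_D^2\bigr).
\]
Then, for every $T\in\cT$ and every $E\in\cE$,
\begin{align}
  R_z^2+R_u^2&\le c\,M(T,h_T),\label{eq:lowR}\\
  J_z^2+J_u^2&\le c\,M(\widehat T,h_E),\label{eq:lowJ}\\
  \eta_{\alpha,T}&\le(\alpha^{-1}-1)\norm{\alpha^{1/2}\nabla e_u}_T
   +\alpha^{-1/2}\norm{\alpha_h^{-1/2}(\alpha_h-\alpha)\nabla u}_T,
   \label{eq:lowA}
\end{align}
where $c$ depends only on $n$, $k$ and the shape regularity.
\end{theorem}

\begin{remark}[Relation to the original statements]
These are Theorems 4.1 and 4.2 of \cite{PP}, with $c_1=\dots=c_5=c$ and
without the hypothesis $u,z\in H^2(\Omega)$. In the facet bound
\cite[(23)]{PP}, the $L^2$ norm of $e_u$ is printed with the subscript $T$.
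We read this as $\widehat T$, as in the estimate \cite[(38)]{PP} from which
that bound is derived.
\end{remark}

Each theorem needs one lemma. For $\varphi\in H^1(T)$ let
\[
  \tnorm{\varphi}_T:=h_T^{-1}\norm{\varphi}_T
  +h_T^{-1/2}\norm{\varphi}_{\partial T}+\norm{\nabla\varphi}_T.
\]

\begin{lemma}[Element means]\label{lem:means}
Let $v\in H^1_0(\Omega)$ and let $v_T$ be its mean over $T$. For each interior
vertex $a$, choose an element $S\ni a$ and set $v_a:=v_S$. For boundary
vertices set $v_a:=0$. Then, for every element $T$ and every vertex $a$ of $T$,
\[
  \tnorm{v-v_T}_T\lesssim\norm{\nabla v}_T,
  \qquad
  |v_T-v_a|\lesssim h_T^{1-n/2}\norm{\nabla v}_{\widetilde T}.
\]
\end{lemma}

\begin{proof}
The first bound consists of the Poincar\'e and trace inequalities on the
convex set $T$, whose classical proofs we recall. By density we may take $v$
smooth. Integrating along segments, using the symmetry in $x$ and $y$, and
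changing variables in $x$ gives
\begin{align*}
  \norm{v-v_T}_T^2&=\frac1{2|T|}\int_T\!\int_T|v(x)-v(y)|^2\,dx\,dy\\
  &\le\frac{h_T^2}{|T|}\int_{1/2}^1\int_T\!\int_T
     |\nabla v(tx+(1-t)y)|^2\,dx\,dy\,dt
  \le2^{n-1}h_T^2\norm{\nabla v}_T^2.
\end{align*}
If $x_T$ is the centre of the ball in $T$ from (M1), the divergence theorem
for $(x-x_T)|v-v_T|^2$ gives
$h_T\norm{v-v_T}_{\partial T}^2\lesssim
\norm{v-v_T}_T^2+h_T\norm{v-v_T}_T\norm{\nabla v}_T$. The first bound follows.

Consequently, the mean $v_E$ of $v$ over a facet $E$ of any element $S$
satisfies
\[
  |v_E-v_S|\le|E|^{-1/2}\norm{v-v_S}_E\lesssim h_S^{1-n/2}\norm{\nabla v}_S.
\]
The number $v_E$ is the same from both sides of $E$, and is zero if
$E\subset\partial\Omega$. Take a chain as in (M2) from $T$ to the element
chosen for $a$ or, if $a\in\partial\Omega$, to an element at $a$ that has a
boundary facet. Adding the last inequality along the chain gives the second
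bound.
\end{proof}

\begin{lemma}[Polynomials on a cut ball]\label{lem:ball}
Let $B$ be an open ball of radius $s$, let $KB$ be the concentric ball of
radius $Ks$ with $K\ge1$, and let $H$ be a hyperplane through the centre. Let
$p$ be a polynomial of degree at most $N$ on each side of $H$, possibly
discontinuous across $H$, and let $q$ be a polynomial of degree at most $N$ on
$H$. Then
\[
  s\norm{p}_{KB}+s^{1/2}\norm{q}_{H\cap KB}
  \le C(n,N,K)\sup_{0\ne\varphi\in C_c^\infty(B)}
  \frac{|\ip{p}{\varphi}_B-\ip{q}{\varphi}_{H\cap B}|}{\norm{\nabla\varphi}_B}.
\]
\end{lemma}

\begin{proof}
The supremum is finite, because integration along lines normal to $H$ gives
\begin{equation}\label{eq:fried}
  \norm{\varphi}_B\le2s\norm{\nabla\varphi}_B,\qquad
  \norm{\varphi}_{H\cap B}\le s^{1/2}\norm{\nabla\varphi}_B
  \qquad\forall\varphi\in C_c^\infty(B).
\end{equation}
After a rigid motion, $B$ is centred at the origin and $H=\{x_n=0\}$. Passing
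to the unit ball and the pair $(sp(sx),q(sx))$ divides both sides by
$s^{n/2}$, so we may assume $s=1$.

If the supremum vanishes, test functions supported in either open half of $B$
show that $p=0$, and then arbitrary test functions show that $q=0$. Both sides
are therefore norms on the finite-dimensional space of pairs $(p,q)$, and so
they are equivalent.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:upper}}

Let $\eta_T^2:=\eta_{h,T}^2+\eta_{\alpha,T}^2$ and, for $\varphi\in H^1(T)$, put
\[
  \rho_T(\varphi):=\ip{r}{\varphi}_T-\tfrac12\ip{j}{\varphi}_{\partial T}
  -\ip{g}{\nabla\varphi}_T.
\]
By \eqref{eq:dict} and the Cauchy--Schwarz inequality,
$|\rho_T(\varphi)|\lesssim\eta_T\tnorm{\varphi}_T$. Taking $\varphi=\eps$ in
\eqref{eq:err} and keeping the real part removes the term with $\kappa$:
\begin{equation}\label{eq:energy}
  \norm{\nabla\eps}^2
  =\operatorname{Re}\Bigl(\ip{g}{\nabla\eps}+\sum_T\rho_T(\eps)\Bigr).
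\end{equation}
Let $\eps_T$ and $\eps_a$ be as in Lemma~\ref{lem:means}. At an interior
vertex, $\sum_T\rho_T(\lambda_a)=0$ by \eqref{eq:err} and \eqref{eq:orth}. At
a boundary vertex, $\eps_a=0$. Since the hat functions sum to one,
\begin{equation}\label{eq:split}
  \sum_T\rho_T(\eps)
  =\sum_T\rho_T\Bigl((\eps-\eps_T)+\sum_{a\in T}(\eps_T-\eps_a)\lambda_a\Bigr).
\end{equation}
Now $\tnorm{\lambda_a}_T\lesssim h_T^{n/2-1}$, so by Lemma~\ref{lem:means} the
term for $T$ on the right has modulus
$\lesssim\eta_T\norm{\nabla\eps}_{\widetilde T}$. The sets $\widetilde T$ have
bounded overlap by (M2). Hence \eqref{eq:energy} gives
\[
  \norm{\nabla\eps}^2
  \lesssim\eta_\alpha\norm{\nabla\eps}
  +\sum_T\eta_T\norm{\nabla\eps}_{\widetilde T}
  \lesssim(\eta_\alpha^2+\eta_h^2)^{1/2}\norm{\nabla\eps}.
\]
As $\norm{\nabla\eps}=\norm{\boldsymbol e}_X$, the theorem follows. \qed

\begin{remark}[Arbitrary meshes in one dimension]
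For $n=1$ one can take $\eps_a:=\eps(a)$ instead, for which
$|\eps_T-\eps_a|\le h_T^{1/2}\norm{\nabla\eps}_T$. The argument of $\rho_T$ on
the right of \eqref{eq:split} then vanishes on $\partial T$, so $j$ drops out.
Thus Theorem~\ref{thm:upper} holds on every one-dimensional mesh and for any
weights $h_E\ge0$.
\end{remark}

\subsection*{Proof of Theorem~\ref{thm:lower}}

\paragraph{1. The element and facet residuals.}
We treat \eqref{eq:lowR} and \eqref{eq:lowJ} together. For \eqref{eq:lowR}
let $(D,\ell):=(T,h_T)$, and for \eqref{eq:lowJ} let
$(D,\ell):=(\widehat T,h_E)$. Let $B\subset D$ be the ball from (M1). Its
radius is $s\simeq\ell$, and $D\subset KB$ for a constant $K$ that depends
only on $n$ and the shape regularity. If $D=T$, let $H$ be any hyperplane
through the centre of $B$ and let $q:=0$. If $D=\widehat T$, let $H$ be the
hyperplane of $E$ and let $q$ be the polynomial $j|_E$.

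In both cases the function $p:=r-(d-d_h)$ on $D$ is given by one polynomial of
degree at most $nk$ on each side of $H$. For $\varphi\in C_c^\infty(B)$, the
error equation \eqref{eq:err} reads
\[
  \ip{p}{\varphi}_B-\ip{q}{\varphi}_{H\cap B}
  =\ip{\nabla\eps}{\nabla\varphi}_B-\ip{\ii\kappa\eps+d-d_h}{\varphi}_B.
\]
Lemma~\ref{lem:ball} and \eqref{eq:fried} therefore give
\[
  \ell\norm{p}_D+\ell^{1/2}\norm{q}_{H\cap D}
  \lesssim\norm{\nabla\eps}_D+\ell\kappa\norm{\eps}_D+\ell\norm{d-d_h}_D.
\]
By the triangle inequality, the same holds with $r$ in place of $p$. Squaring
and using \eqref{eq:dict} proves \eqref{eq:lowR} and \eqref{eq:lowJ}.

\paragraph{2. The regularisation estimator.}
As in \cite{PP}, insert $\nabla u_h=\nabla u-\nabla e_u$ into $g$. This gives
\[
  \norm{g}_T\le\norm{(\alpha_h/\alpha-1)\,\alpha^{1/2}\nabla e_u}_T
  +\alpha^{-1/2}\norm{(\alpha_h-\alpha)\nabla u}_T.
\]
Since $0\le\alpha_h/\alpha-1\le\alpha^{-1}-1$ and $1\le\alpha_h^{-1/2}$, we
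obtain \eqref{eq:lowA}. \qed

\section{Conclusions}

On conforming, shape-regular meshes, the a posteriori bounds of \cite{PP}
follow from one complex error equation and two elementary lemmata. The first
lemma replaces the Scott--Zhang estimates by a comparison of means. The second
replaces two families of bubble functions, five inequalities for them and a
lifting operator by a single equivalence of norms. The price is that the
constant in the lower bound is not explicit.

Only the discrete solution is integrated by parts, so the lower bounds also
apply on non-convex domains, where $H^2$ regularity can fail. The estimators
are unchanged, and we refer to \cite{PP} for the adaptive algorithm and for
numerical experiments.

{\small
\begin{thebibliography}{99}

\bibitem{AO} M.~Ainsworth and J.~T.~Oden,
\emph{A Posteriori Error Estimation in Finite Element Analysis}, Wiley, 2000.

\bibitem{BBCW} Z.-Z.~Bai, M.~Benzi, F.~Chen and Z.-Q.~Wang,
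Preconditioned MHSS iteration methods for a class of block two-by-two linear
systems with applications to distributed control problems,
\emph{IMA J. Numer. Anal.} 33 (2013), 343--369.

\bibitem{Ben} J.-D.~Benamou,
A domain decomposition method with coupled transmission conditions for the
optimal control of systems governed by elliptic partial differential equations,
\emph{SIAM J. Numer. Anal.} 33 (1996), 2401--2416.

\bibitem{CF} C.~Carstensen and S.~A.~Funken,
Fully reliable localized error control in the FEM,
\emph{SIAM J. Sci. Comput.} 21 (1999/2000), 1465--1484.

\bibitem{CM} C.~Carstensen and C.~Merdon,
Refined fully explicit a posteriori residual-based error control,
\emph{SIAM J. Numer. Anal.} 52 (2014), 1709--1728.

\bibitem{EG} A.~Ern and J.-L.~Guermond,
Finite element quasi-interpolation and best approximation,
\emph{ESAIM Math. Model. Numer. Anal.} 51 (2017), 1367--1385.

\bibitem{KP} O.~A.~Karakashian and F.~Pascal,
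A posteriori error estimates for a discontinuous Galerkin approximation of
second-order elliptic problems,
\emph{SIAM J. Numer. Anal.} 41 (2003), 2374--2399.

\bibitem{KV} C.~Kreuzer and A.~Veeser,
Oscillation in a posteriori error estimation, arXiv:1903.05915, 2019.

\bibitem{LL} P.~Ladev\`eze and D.~Leguillon,
Error estimate procedure in the finite element method and applications,
\emph{SIAM J. Numer. Anal.} 20 (1983), 485--509.

\bibitem{LZ} Y.~Li and L.~Zikatanov,
A posteriori error estimates of finite element methods by preconditioning,
arXiv:2002.06697, 2020.

\bibitem{PP} J.~Power and T.~Pryer,
Adaptive regularisation for PDE-constrained optimal control,
arXiv:2503.11386, 2025.

\bibitem{SZ} L.~R.~Scott and S.~Zhang,
Finite element interpolation of nonsmooth functions satisfying boundary
conditions, \emph{Math. Comp.} 54 (1990), 483--493.

\bibitem{VV09} A.~Veeser and R.~Verf\"urth,
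Explicit upper bounds for dual norms of residuals,
\emph{SIAM J. Numer. Anal.} 47 (2009), 2387--2405.

\bibitem{VV12} A.~Veeser and R.~Verf\"urth,
Poincar\'e constants for finite element stars,
\emph{IMA J. Numer. Anal.} 32 (2012), 30--47.

\bibitem{Ver} R.~Verf\"urth,
\emph{A Posteriori Error Estimation Techniques for Finite Element Methods},
Oxford University Press, 2013.

\end{thebibliography}
}

\end{document}
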